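# HIGHER-ORDER SMOOTH APPROXIMATIONS OF MAXIMUM-LIKE FUNCTIONS AND THE $\ell^{k/(k-1)}$-DIAMETER

Claude

*Autonomous unpublished manuscript*

**Abstract.** The quadratic upper compensated convex transform smooths a maximum-like function with an error controlled by the squared Euclidean diameter of its set of slopes $K$. We find the counterpart of this estimate for every integer order $k\ge3$. Let $p=k/(k-1)$. Every finite-valued supremum of affine functions with slopes in a bounded set $K\subset\mathbb R^n$ has a tight convex approximation whose $k$-th derivative has Euclidean operator norm at most $\lambda^{k-1}$ and whose error is at most $C_k\operatorname{diam}_p^p(K)/\lambda$. Here $\operatorname{diam}_p$ is the $\ell^p$-diameter and $C_k$ depends only on $k$. Up to such a constant, this error is optimal for every weighted $\ell^1$-norm and every convex ordered weighted maximum. Corresponding results hold for squared-distance functions. It follows that, for $2\le q\le\infty$, all convex $\ell^q$-Lipschitz functions on the Hilbert space $\ell^2$ are uniform limits of $C^{k-1,1}$ functions if and only if $q\ge k$.

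*2020 Mathematics Subject Classification.* 52A41, 41A63, 46T20, 90C25.

*Key words and phrases.* Maximum function, squared-distance function, compensated convex transforms, tight approximation, dimension-free estimates.

## 1. Introduction

This paper concerns approximations of order higher than $C^{1,1}$ for the maximum-like functions

$$F(x)=\sup_{y\in K}\{\langle x,y\rangle+b(y)\},\qquad x\in\mathbb R^n,\tag{1}$$

where $K\subset\mathbb R^n$ is non-empty and bounded, and $b:K\to\mathbb R$ is bounded above. We write $F_K$ when $b=0$.

For a compact subset $K$ of the unit sphere, Zhang [14] calculated the quadratic upper transform $C^u_{2,\lambda}(F_K)$ introduced in [13]. It is convex, its gradient is $2\lambda$-Lipschitz, and

$$0\le C^u_{2,\lambda}(F_K)-F_K\le\frac{\operatorname{diam}^2(K)}{4\lambda}.\tag{2}$$

It is also *tight*, that is, it agrees with $F_K$ away from the singularities. Zhang contrasts it with entropic regularization, which is $C^\infty$ but is not tight and has an error growing with the number of affine pieces. This comparison suggests a question: *what takes the place of $\operatorname{diam}^2(K)$ in (2) if we bound the $k$-th derivative instead of the second?*

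Throughout, $k\ge3$ is an integer and

$$p=\frac{k}{k-1},\qquad \operatorname{diam}_p(K)=\sup_{y,y'\in K}\|y-y'\|_p .$$

We denote the Euclidean norm by $|\cdot|$ and the closed convex hull by $\overline{\operatorname{co}}$. Let $L_k(g)$ be the Lipschitz constant of $D^{k-1}g$ for the Euclidean norm and its operator norm. The class $C^{k-1,1}$ consists of the $C^{k-1}$ functions with $L_k(g)<\infty$.

**Theorem 1.1.** *There is a constant $C_k$, depending only on $k$, such that for every $F$ of the form (1) and every $\lambda>0$ there is a function $F_\lambda$ with the following properties, where $\varepsilon=C_k\operatorname{diam}_p^p(K)/\lambda$.*

(i) **Error estimate.** *$0\le F_\lambda-F\le\varepsilon$ on $\mathbb R^n$.*

(ii) **Regularity and convexity.** *$F_\lambda$ is convex and of class $C^k$, its gradient takes values in $\overline{\operatorname{co}}\,K$, and $L_k(F_\lambda)\le\lambda^{k-1}$.*

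(iii) **Tightness.** *$F_\lambda(x)=F(x)$ whenever one of the affine functions in (1) exceeds all the others at $x$ by at least $\varepsilon$.*

By (ii), $F_\lambda$ is monotone increasing if $K\subset[0,\infty)^n$. If $K$ and $b$ are permutation invariant, then averaging over permutations makes $F_\lambda$ invariant and preserves (i)–(iii).

To discuss optimality we allow all competitors, convex or not, and set

$$E_{k,\lambda}(f)=\inf\Big\{\sup_{\mathbb R^n}|g-f|:\ g\in C^{k-1,1}(\mathbb R^n),\ L_k(g)\le\lambda^{k-1}\Big\}.$$

The symbol $\asymp$ denotes equality up to positive factors depending only on $k$.

**Theorem 1.2.** (i) *If $K$ is the orbit of a vector $c\in\mathbb R^n$ under all sign changes of coordinates, or under all permutations of coordinates, then*

$$E_{k,\lambda}(F_K)\asymp\frac{\operatorname{diam}_p^p(K)}{\lambda}.$$

(ii) *Let $K$ be non-empty and compact. Suppose that $K$ is invariant under sign changes, or that it is permutation invariant and $\sum_iy_i$ is constant on $K$. Then*

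$$\sup_{\emptyset\ne K'\subset K}E_{k,\lambda}(F_{K'})\asymp\frac{\operatorname{diam}_p^p(K)}{\lambda}.$$

The functions in (i) are the weighted $\ell^1$-norms $\sum|c_i||x_i|$ and the ordered weighted maxima $\sum c_ix_{[i]}$, where $c_1\ge\dots\ge c_n$ and $x_{[1]}\ge\dots\ge x_{[n]}$ are the ordered coordinates of $x$.

Since the constants do not depend on $n$, the theorems extend to Hilbert space. There the regularizations of Moreau [8] and Lasry–Lions [5] give $C^{1,1}$ approximations. Nemirovskii and Semenov [9] showed that uniform approximation by functions with uniformly continuous second derivatives is impossible in general. For convex functions, the next result identifies the $\ell^q$-Lipschitz condition needed for each higher order.

**Corollary 1.3.** *Let $2\le q\le\infty$. If $q\ge k$, every convex function on $\ell^2$ which is Lipschitz for $\|\cdot\|_q$ is a uniform limit on $\ell^2$ of convex functions in $C^{k-1,1}(\ell^2)$. If $q<k$, some such function is at infinite uniform distance from $C^{k-1,1}(\ell^2)$.*

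Let us compare these results with other smoothing methods. At order two, Nesterov's prox-function method [10] is standard, and Samakhoana and Grimmer [11] have characterized all optimal convex smoothings of sublinear functions. At higher orders, averaging over balls [1, 3] costs powers of the dimension. Entropic smoothing, as used in [4], costs powers of the logarithm of the number of pieces.

The closest result we know is that of Loginov et al. [7, Section D.3]. They convolve $\ell^\infty$-Lipschitz convex functions with a compactly supported product kernel and obtain dimension-free Euclidean bounds of every order. The underlying smoothness of product measures along $\ell^2$ is classical; see [12], and [2] for approximation by convolution with smooth measures. This method needs control of $\operatorname{diam}_1(K)$. Even if it is applied after the quadratic transform, the direct estimate contains $\operatorname{diam}_2^2(K)\operatorname{diam}_1^{k-2}(K)$ in place of $\operatorname{diam}_p^k(K)$. The former is at least as large by Hölder's inequality, and it can grow like a power of $n$ while the latter stays bounded (Example 3.2).

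From [14] we borrow the device of lifting a function to more variables, transforming it there, and restricting the result to a slice. We use one copy of the variables for each dyadic size of $|y_i|^p$, and we convolve each copy with a product kernel at its own scale. At the exponent $p=k/(k-1)$, separate estimates give the same bound at every scale, so adding them would lose a factor $\log n$. We avoid this loss with a non-quadratic upper transform whose curvature in each coordinate is summable over the scales.

Section 2 contains the proof of Theorem 1.1. Section 3 proves Theorem 1.2 and Corollary 1.3, and Section 4 treats squared-distance functions.

## 2. Tight $C^k$-approximations for maximum-like functions

We begin with notation. The letter $C$ denotes constants depending only on $k$. Put

$$M=4k(k-2),\qquad N=2M+1,\qquad \gamma=2^{-M-3},\qquad\alpha=\frac1{1+\gamma}.$$

Let $I=\{\pm1,\dots,\pm n\}$ and fix an integer $J\ge0$ with $2^J\ge n$. On $X=\mathbb R^{I\times\{0,\dots,J\}}$ we use the inner product

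$$\langle u,t\rangle_X=\sum_{i,j}2^{-j}u_{ij}t_{ij}.$$

We call $(u_{ij})_{i\in I}$ the $j$-th *block* of $u$. The lifting map $A:\mathbb R^n\to X$ and its adjoint are

$$(Ax)_{\pm i,j}=\pm2^{j/k}x_i,\qquad (A^*t)_i=\sum_j2^{-j/p}(t_{ij}-t_{-i,j}),\qquad1\le i\le n.$$

The lifted slopes will lie in the compact convex set

$$T=\Big\{t\in X:\ t_{ij}\ge0,\quad t_{i,j+1}\ge2^{1/4}t_{ij}\ (j<J),\quad\sum_{i,j}2^{-j}(t_{ij}+t_{ij}^3)\le42\Big\}.$$

For real $t$ define

$$\psi(t)=\frac{|t|^{2-\alpha}}{(1-\alpha)(2-\alpha)}+\frac{|t|^3}6,\qquad\omega(t)=\frac{|t|^\alpha}{1+|t|^{1+\alpha}},$$

so that $\omega=1/\psi''$ away from $0$. For $t>0$ a direct calculation gives

$$\omega(t)\le\min\{t^\alpha,t^{-1}\}\le1,\qquad|\omega'(t)|\le\frac{\omega(t)}t\le\omega(t)^{-\gamma},\qquad t\psi'(t)\le3\psi(t).\tag{3}$$

The convex conjugate $\phi$ of $\psi$ is superlinear and of class $C^2$, with $\phi(0)=0$, $\phi'=(\psi')^{-1}$ and $\phi''=\omega\circ\phi'$. The functions

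$$\Psi(t)=\sum_{i,j}2^{-j}\psi(t_{ij}),\qquad\Phi(z)=\sum_{i,j}2^{-j}\phi(z_{ij})$$

are conjugate with respect to $\langle\cdot,\cdot\rangle_X$.

Finally, $\xi$ is a random element of $X$ with independent coordinates, each with density proportional to $\cos^Ns$ on $(-\pi/2,\pi/2)$.

The proof of Theorem 1.1 rests on three lemmas.

**Lemma 2.1.** *For every $y\in\mathbb R^n$ with $\|y\|_p\le1$ there is $\tau(y)\in T$ such that $A^*\tau(y)=y$.*

**Lemma 2.2.** *Let $\zeta=(\zeta_i)_{i\in I}$ be one block of $\xi$, with density $\varrho$. For a unit vector $h\in\mathbb R^I$ put*

$$R=\Big[\Big(\sum_ih_i\tan\zeta_i\Big)^2+\sum_ih_i^2\sec^2\zeta_i\Big]^{1/2}\ge1.$$

(i) *On $(-\pi/2,\pi/2)^I$ we have $|\partial_h^r\varrho|\le CR^r\varrho$ for $0\le r\le k$.*

(ii) *If $a\ge0$ is a bounded Lipschitz function of $\zeta$ and $s\in\{0,\dots,M-1\}$, then*

$$\mathbb E[aR^{s+1}]\le N\,\mathbb E\Big[\Big(a+\sum_i|h_i\partial_ia|\Big)R^s\Big].$$

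**Lemma 2.3.** *Let $G\in C^{1,1}(X)$ be convex, and suppose that its gradient $t(u)$ with respect to $\langle\cdot,\cdot\rangle_X$ always lies in $T$. Suppose also that, for almost every $u$,*

$$D^2G(u)[v,v]\le Q_u(v):=\sum_{i,j}2^{-j}\omega(t_{ij}(u))v_{ij}^2,\qquad v\in X.\tag{4}$$

*Then $g(x)=\mathbb E\,G(Ax+\xi)$ is of class $C^k$ and $L_k(g)\le C$.*

*Proof of Lemma 2.1.* For $y_i\ne0$, let $j_i$ be the largest $j\in\{0,\dots,J\}$ with $|y_i|^p\le2^{-j}$. Then $2^{-j_i}\le2|y_i|^p+2^{-J}$, so $\sum_i2^{-j_i}\le3$. With $i'=\operatorname{sgn}(y_i)\,i$, set

$$\tau_{i'j}=\kappa_i2^{(j-j_i)/4}\qquad(j\ge j_i),$$

where $\kappa_i$ is determined by $\sum_j2^{-j/p}\tau_{i'j}=|y_i|$. All other entries are zero. Then $A^*\tau=y$. The term $j=j_i$ shows that $\kappa_i\le1$. Hence

$$\sum_j2^{-j}(\tau_{i'j}+\tau_{i'j}^3)\le2\cdot2^{-j_i}\sum_{r\ge0}2^{-r/4}\le14\cdot2^{-j_i},$$

and $\tau\in T$. □

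*Proof of Lemma 2.2.* We have $\partial_h^m\log\varrho=-N\sum_ih_i^m\tan^{(m-1)}(\zeta_i)$. For $m=1$ its absolute value is at most $NR$. For $2\le m\le k$ it is at most $C\sum_i(|h_i|\sec\zeta_i)^m\le CR^m$. Differentiating $\varrho=\exp(\log\varrho)$ gives (i).

For (ii), put $V=\sum_ih_i\tan\zeta_i$ and $\eta_i=h_i(V+h_i\tan\zeta_i)$. Since $R^2=1+V^2+\sum_ih_i^2\tan^2\zeta_i$, we have

$$\sum_i\eta_i\tan\zeta_i=R^2-1,\qquad\eta_i^2\le2h_i^2R^2,$$

$$\partial_i\eta_i=2h_i^2\sec^2\zeta_i,\qquad R\,\partial_iR=\eta_i\sec^2\zeta_i.$$

The vector field $Y=R^{s-1}\eta$ therefore satisfies $|Y_i|\le\sqrt2|h_i|R^s$ and

$$\operatorname{div}Y=2R^{s-1}\sum_ih_i^2\sec^2\zeta_i+(s-1)R^{s-3}\sum_i\eta_i^2\sec^2\zeta_i\le(2s+2)R^{s+1}.$$

As $N>s+1$, the function $R^{s+1}\varrho$ tends to zero at the boundary of the cube. Thus $\int\operatorname{div}(aY\varrho)=0$, that is,

$$N\,\mathbb E[a(R^{s+1}-R^{s-1})]=\mathbb E[a\operatorname{div}Y+Y\cdot\nabla a].$$

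It follows that

$$(N-2s-2)\,\mathbb E[aR^{s+1}]\le N\,\mathbb E[aR^{s-1}]+\sqrt2\,\mathbb E\Big[R^s\sum_i|h_i\partial_ia|\Big].$$

Since $N-2s-2\ge1$ and $R\ge1$, this proves (ii). □

*Proof of Lemma 2.3.* The density of $\xi$ is compactly supported and of class $C^{N-1}$, so $\bar G(u)=\mathbb E\,G(u+\xi)$ is of class $C^k$. By polarization it suffices to bound $D^kg(x)[e,\dots,e]$ for $|e|=1$.

Define the unit vector $h\in\mathbb R^I$ by $h_{\pm i}=\pm e_i/\sqrt2$. Let $h^{(j)}\in X$ have $j$-th block $h$ and all other blocks zero. Then

$$Ae=\sqrt2\sum_j2^{j/k}h^{(j)}.\tag{5}$$

By (4) and the Cauchy–Schwarz inequality, for almost every $u$ and all $v,v'$,

$$|D^2G(u)[v,v']|\le Q_u(v)^{1/2}Q_u(v')^{1/2}.\tag{6}$$

*Step 1: summability over the scales.* For $0\le s\le M$ let $\theta_s=1-2\gamma(2^s-1)$. Then $\theta_0=1$, $\theta_s\ge3/4$ and $\theta_{s+1}=2\theta_s-1-2\gamma$. Writing $\omega_{ij}=\omega(t_{ij}(u))$, define the following functions of $u$:

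$$a_{j,s}=\sum_ih_i^2\omega_{ij}^{\theta_s},\qquad a_j=a_{j,0},\qquad B_{l,s}=\sum_{j\ge l}2^{l-j}a_{j,s}.$$

They are non-decreasing in $s$, because $\omega\le1$.

By (3), $\omega(t)^{\theta_s}\le\min\{t^{1/4},t^{-1/4}\}$ for $t>0$. For fixed $i$, the non-zero numbers $t_{ij}$ grow with $j$ at least geometrically, with ratio $2^{1/4}$. Hence $\sum_j\omega_{ij}^{\theta_s}\le C$. Consequently, everywhere on $X$,

$$\sum_ja_{j,s}\le C,\qquad\sum_lB_{l,s}\le C.\tag{7}$$

*Step 2: a differential inequality.* We claim that $B_{l,s}$ is Lipschitz and that, almost everywhere,

$$\sum_i\Big|h_i\frac{\partial B_{l,s}}{\partial u_{im}}\Big|\le B_{l,s+1}\qquad(m\ge l,\ s<M).\tag{8}$$

By (6), $|\nabla t_{ij}|\le C'\omega_{ij}^{1/2}$ almost everywhere, where $C'$ may depend on $n$ and $J$. For $\delta>0$ the function $\max\{\omega_{ij},\delta\}^{\theta_s}$ is Lipschitz. Its gradient vanishes almost everywhere on $\{\omega_{ij}\le\delta\}$. On the complement, (3) bounds its gradient by $C'\omega_{ij}^{\theta_s-1/2-\gamma}\le C'$. Letting $\delta\to0$, we see that $\omega_{ij}^{\theta_s}$ is Lipschitz. Its gradient vanishes almost everywhere on its zero set and is given by the chain rule almost everywhere else.

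Now let $v$ be supported in block $m$, with $|v_{im}|=|h_i|$. Almost everywhere we have $\partial_vB_{l,s}=2^lD^2G[v,v']$, where

$$v'_{ij}=\theta_sh_i^2\omega_{ij}^{\theta_s-1}\omega'(t_{ij})\quad\text{if }j\ge l\text{ and }t_{ij}>0,$$

and $v'_{ij}=0$ otherwise. Since $m\ge l$,

$$Q_u(v)=2^{-m}a_m\le2^{-l}B_{l,s+1}.$$

By (3) and $h_i^4\le h_i^2$,

$$Q_u(v')\le\sum_{j\ge l}\sum_i2^{-j}h_i^2\omega_{ij}^{2\theta_s-1-2\gamma}=2^{-l}B_{l,s+1}.$$

So (6) gives $|\partial_vB_{l,s}|\le B_{l,s+1}$. Maximizing over the signs of the $v_{im}$ proves (8).

*Step 3: weighted moments.* Fix $x$. From now on, $a_j$ and $B_{l,s}$ are evaluated at $Ax+\xi$. Let $R_m$ be the variable $R$ of Lemma 2.2 for the $m$-th block of $\xi$. For $m\ge l$, condition on the other blocks and apply Lemma 2.2(ii) and (8). By Fubini's theorem,

$$\mathbb E[B_{l,s}R_m^{M-s}]\le2N\,\mathbb E[B_{l,s+1}R_m^{M-s-1}],\qquad0\le s<M.$$

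After $M$ steps we obtain

$$\mathbb E[B_{l,0}R_m^M]\le C\,\mathbb E\,B_{l,M}\qquad(m\ge l).\tag{9}$$

Let $0\le m,m'\le\Delta\le J$, and let $l$ range over $0,\dots,J-\Delta$. We have $a_{l+m'}\le2^\Delta B_{l,0}$ and $M=4k(k-2)$. Hölder's inequality, (9) and (7) give

$$\sum_l\mathbb E[a_{l+m'}R_{l+m}^{k-2}]\le\Big(\sum_l\mathbb E\,a_{l+m'}\Big)^{1-\frac1{4k}}\Big(\sum_l\mathbb E[a_{l+m'}R_{l+m}^M]\Big)^{\frac1{4k}}\le C\,2^{\Delta/(4k)}.\tag{10}$$

*Step 4: the mixed derivatives.* By (5) and symmetry,

$$|D^kg(x)[e,\dots,e]|\le C\sum_{j_1\le\dots\le j_k}2^{(j_1+\dots+j_k)/k}\,\big|D^k\bar G(Ax)[h^{(j_1)},\dots,h^{(j_k)}]\big|.$$

In each term, let the last two derivatives fall on $G$ and the others on the density of $\xi$. Write $j_*=(j_{k-1}+j_k)/2$. By (6) and Lemma 2.2(i),

$$\begin{aligned}\big|D^k\bar G(Ax)[h^{(j_1)},\dots,h^{(j_k)}]\big|&\le C2^{-j_*}\,\mathbb E\big[(a_{j_{k-1}}a_{j_k})^{1/2}R_{j_1}\cdots R_{j_{k-2}}\big]\\&\le C2^{-j_*}\sum_{r=1}^{k-2}\mathbb E\big[(a_{j_{k-1}}+a_{j_k})R_{j_r}^{k-2}\big].\end{aligned}$$

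Put $\Delta=j_k-j_1$. The total exponent of $2$ in this term is

$$\frac{j_1+\dots+j_k}k-j_*=\frac1k\sum_{r=1}^{k-2}(j_r-j_*)\le\frac{j_1-j_*}k\le-\frac\Delta{2k}.$$

For a given $\Delta$ there are at most $(\Delta+1)^{k-2}$ choices of the differences $j_r-j_1$. Fix these and sum over $l=j_1$ by means of (10). The result is

$$|D^kg(x)[e,\dots,e]|\le C\sum_{\Delta\ge0}(\Delta+1)^{k-2}\,2^{-\Delta/(4k)}\le C.\qquad\square$$

*Proof of Theorem 1.1.* Suppose first that $\|y\|_p\le1$ on $K$. For $y\in K$ let

$$\ell_y(u)=\langle u,\tau(y)\rangle_X+b(y),$$

so that $\ell_y(Ax)=\langle x,y\rangle+b(y)$. Define

$$\begin{gathered}\hat F(u)=\sup_{y\in K}\{\ell_y(u)+\Psi(\tau(y))\},\qquad G(u)=\min_{z\in X}\{\hat F(u-z)+\Phi(z)\},\\ g(x)=\mathbb E\,G(Ax+\xi).\end{gathered}\tag{11}$$

For a quadratic $\Phi$, the first two operations would give the quadratic upper transform of $\sup_y\ell_y$.

The function $\hat F$ is convex and Lipschitz, with subgradients in $T_K=\overline{\operatorname{co}}\,\tau(K)\subset T$. The minimum in (11) is attained because $\Phi$ is superlinear, and $G$ is convex. If $z$ is a minimizer, then

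$$t:=(\phi'(z_{ij}))_{i,j}\in\partial\hat F(u-z)\subset T_K.$$

Since $\phi''\le1$, we have for all $v$

$$G(u+v)-G(u)\le\Phi(z+v)-\Phi(z)\le\langle t,v\rangle_X+\tfrac12\langle v,v\rangle_X.$$

Together with convexity, this shows that $G\in C^{1,1}(X)$ and that its gradient at $u$ is $t$. At points of twice differentiability, the first inequality and $\phi''(z_{ij})=\omega(t_{ij})$ give (4).

Lemma 2.3 now shows that $g\in C^k$ and $L_k(g)\le C_1$, with $C_1$ depending only on $k$. Moreover $g$ is convex, and $Dg(x)\in A^*T_K=\overline{\operatorname{co}}\,K$.

Next we estimate the error. By the definition of $T$, there is $C_0=C_0(k)$ such that $0\le\Psi(t)\le C_0$ and $|\langle\xi,t\rangle_X|\le C_0$ for all $t\in T$. The Fenchel–Young inequality gives $G\ge\ell_y$ for every $y\in K$, and the choice $z=0$ gives $G\le\hat F$. As $\mathbb E\xi=0$, it follows that

$$F\le g\le F+2C_0.$$

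For tightness, suppose that $\ell_{y_0}(Ax)\ge\ell_y(Ax)+5C_0$ for all $y\ne y_0$. Take $z_{ij}=\psi'(\tau_{ij}(y_0))\ge0$. By (3),

$$\Phi(z)=\langle z,\tau(y_0)\rangle_X-\Psi(\tau(y_0))\le2C_0.$$

Thus $\Psi(\tau(y))+\Phi(z)-\langle z,\tau(y)\rangle_X$ vanishes for $y=y_0$ and is at most $3C_0$ for every $y$. Using this $z$ in (11), we get

$$\ell_{y_0}(u)\le G(u)\le\max\Big\{\ell_{y_0}(u),\ \sup_{y\ne y_0}\ell_y(u)+3C_0\Big\}.$$

At $u=Ax+\xi$ the right-hand side equals $\ell_{y_0}(u)$. Hence $g(x)=F(x)$.

For general $K$, let $d=\operatorname{diam}_p(K)$. If $d=0$, take $F_\lambda=F$. Otherwise, after subtracting a linear function, we may assume that $0\in K$. Put $\kappa=C_1^{1/(k-1)}d^p/\lambda$ and apply the construction to $F(\kappa x/d)/\kappa$, whose slopes lie in the unit ball of $\ell^p$. If $g$ is the result, set $F_\lambda(x)=\kappa\,g(dx/\kappa)$. Then

$$L_k(F_\lambda)\le C_1d^k\kappa^{1-k}=\lambda^{k-1},$$

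and (i)–(iii) hold with $\varepsilon=5C_0\kappa$. □

## 3. Lower bounds for maximum-like functions

The lower bounds combine Lindeberg's replacement argument with measures having matching moments. Such measures were used for the $L_1$-norm in statistics by Lepski, Nemirovski and Spokoiny [6].

Since $|s|$ is not a polynomial on $[-1,1]$, the Hahn–Banach theorem gives a signed measure which annihilates the polynomials of degree less than $k$ but not $|s|$. Normalizing its positive and negative parts, we obtain probability measures $\mu_0,\mu_1$ on $[-1,1]$ with equal moments up to order $k-1$ and with

$$\beta:=\int|s|\,d\mu_1-\int|s|\,d\mu_0>0.$$

We fix them, so that $\beta\le1$ depends only on $k$.

**Lemma 3.1.** *Let $w_1,\dots,w_m\ge0$ and $\sigma_i=(\beta w_i/4)^{1/(k-1)}/\lambda$. Let $f$ be continuous and $\ell$ affine on $\mathbb R^m$. Suppose that*

$$\Big|f(z)-\ell(z)-\sum_iw_i|z_i|\Big|\le\frac\beta4\sum_iw_i|z_i|$$

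*whenever $|z_i|\le\sigma_i$ for all $i$. Then*

$$E_{k,\lambda}(f)\ge\frac{(\beta/4)^p}{2\lambda}\sum_iw_i^p.$$

*Proof.* For $r=0,1$ let $Z^r$ have independent coordinates, the $i$-th being $\sigma_i$ times a variable with law $\mu_r$. With $S=\sum_iw_i\sigma_i$, the hypothesis gives

$$\mathbb Ef(Z^1)-\mathbb Ef(Z^0)\ge\beta S/2.$$

Let $L_k(g)\le\lambda^{k-1}$. Pass from $Z^0$ to $Z^1$ one coordinate at a time, and expand $g$ in that coordinate about $0$. The Taylor polynomials of degree $k-1$ have equal expectations, so

$$|\mathbb Eg(Z^1)-\mathbb Eg(Z^0)|\le\frac2{k!}\lambda^{k-1}\sum_i\sigma_i^k\le\beta S/4.$$

Therefore $\sup|f-g|\ge\beta S/8$, which is the assertion. □

*Proof of Theorem 1.2.* The upper bounds follow from Theorem 1.1. For an orbit under sign changes we have $F_K(x)=\sum|c_i||x_i|$ and $\operatorname{diam}_p(K)=2\|c\|_p$, so Lemma 3.1 applies directly.

Now let $K$ be the permutation orbit of $c_1\ge\dots\ge c_n$, where we may assume $c_1>c_n$. We look for an affine subspace on which $F_K$ satisfies the hypothesis of Lemma 3.1.

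Let $r\ge0$ be the largest integer with $2^r\le(n+1)/3$. The points $2^j$ and $n+1-2^j$, $0\le j\le r$, divide $[1,n]$ into consecutive closed intervals $P_{-r},\dots,P_r$. Their lengths satisfy $l_\nu=2^{r-|\nu|}$ for $\nu\ne0$, and $2^r\le l_0<2^{r+2}$. In particular, adjacent lengths have ratio at most $8$. Let $d_\nu$ be the decrease of $c$ across $P_\nu$, and put $\Sigma=\sum_\nu l_\nu d_\nu^p$.

If $i\in P_\nu$, then $|c_i-c_{2^r}|$ is at most the sum of the $d_{\nu'}$ with $\nu'$ between $0$ and $\nu$ inclusive. Hence

$$l_\nu^{1/p}|c_i-c_{2^r}|\le\sum_{\nu'}2^{-|\nu-\nu'|/p}\,l_{\nu'}^{1/p}d_{\nu'}.$$

Each $P_\nu$ contains at most $2l_\nu$ integers, so Young's convolution inequality gives

$$\operatorname{diam}_p^p(K)\le2^p\sum_i|c_i-c_{2^r}|^p\le C\Sigma.\tag{12}$$

Call $\nu$ *good* if $d_\nu>0$ and $d_{\nu'}\le32d_\nu$ for each adjacent index $\nu'$. If $d_\nu>0$ and $\nu$ is not good, then $l_\nu d_\nu^p\le\frac14l_{\nu'}d_{\nu'}^p$ for an adjacent $\nu'$. The good indices therefore carry at least half of $\Sigma$. Choose a set $\mathcal N$ of good indices, all congruent modulo $4$, which carries at least $\Sigma/8$.

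Let $\Lambda=\lceil256/\beta\rceil$ and $m_\nu=1+\lfloor l_\nu/(8\Lambda)\rfloor$ for $\nu\in\mathcal N$. An interval adjacent to $P_\nu$ has length at least $\Lambda(m_\nu-1)$. By the pigeonhole principle, there are sets $U_\nu\subset P_{\nu-1}$ and $U'_\nu\subset P_{\nu+1}$ of $m_\nu$ consecutive integers, on each of which $c$ varies by at most

$$32d_\nu/\Lambda\le\beta d_\nu/8.$$

If an adjacent interval is missing, then $l_\nu\le3$ and $m_\nu=1$, and we use the corresponding endpoint of $P_\nu$ instead.

The intervals $W_\nu=[\min U_\nu,\max U'_\nu]$, $\nu\in\mathcal N$, are disjoint. Let $c_\nu^+\ge c_\nu^-$ be the values of $c$ at the ends of $W_\nu$, and put $w_\nu=(c^+_\nu-c^-_\nu)/2\ge d_\nu/2$.

Choose $x^0\in\mathbb R^n$ which is constant on each $W_\nu$ and decreases by a large amount between all other consecutive indices. Let $z$ be supported in $\bigcup_\nu U_\nu$ and lie in the box of Lemma 3.1 for the weights $w_\nu$ on $U_\nu$. If the decreases of $x^0$ are large enough, sorting $x^0+z$ only rearranges indices within each $W_\nu$. An index $i\in U_\nu$ receives a rank in $U_\nu$ if $z_i>0$, and a rank in $U'_\nu$ if $z_i<0$. Consequently

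$$\Big|F_K(x^0+z)-F_K(x^0)-\sum_{\nu\in\mathcal N}\sum_{i\in U_\nu}\Big(\frac{c_\nu^++c_\nu^-}2z_i+w_\nu|z_i|\Big)\Big|\le\frac\beta4\sum_{\nu\in\mathcal N}\sum_{i\in U_\nu}w_\nu|z_i|.$$

Restriction to an affine subspace does not increase $L_k$. Lemma 3.1 thus gives

$$\Sigma\le C\sum_{\nu\in\mathcal N}m_\nu w_\nu^p\le C\lambda E_{k,\lambda}(F_K).$$

Together with (12), this proves (i).

In (ii), all orbits contained in $K$ have the same barycentre $\bar y$. For $y\in K$, the distance $\|y-\bar y\|_p$ is at most the $\ell^p$-diameter of the orbit of $y$. Some orbit $K'\subset K$ therefore has $\operatorname{diam}_p(K')\ge\frac12\operatorname{diam}_p(K)$, and (i) applies to it. □

The lower bound cannot hold for every $K$, since $E_{k,\lambda}$ is rotation invariant and $\operatorname{diam}_p$ is not. For a general set, Theorem 1.1 may be applied in any orthonormal basis, and we do not claim that the best such bound is optimal.

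*Proof of Corollary 1.3.* Let $q\ge k$, and let $f$ be convex and $1$-Lipschitz for $\|\cdot\|_q$, hence also for $\|\cdot\|_k$. By Fenchel duality, its restriction to the first $n$ coordinates has the form (1), with $K$ in the unit ball of $\ell^p$. Let $\Pi_n$ be the projection onto those coordinates. Theorem 1.1 provides convex $C^k$ functions $g_n$ on $\ell^2$ with

$$0\le g_n-f\circ\Pi_n\le C/\lambda,\qquad|Dg_n|\le1,\qquad L_k(g_n)\le\lambda^{k-1}.$$

The Landau–Kolmogorov inequality on lines, with polarization, bounds the intermediate derivatives uniformly in $n$ and $x$. Hence, for $0\le j\le k-2$,

$$\|D^jg_n(x+h)-D^jg_n(x)-D^{j+1}g_n(x)h\|\le C(k,\lambda)|h|^2.$$

Take the limits of $D^jg_n(x)[h_1,\dots,h_j]$, $0\le j\le k-1$, along a free ultrafilter. The preceding inequalities pass to the limit. They show that $g=\lim g_n$ has the limiting forms as its Fréchet derivatives and that $L_k(g)\le\lambda^{k-1}$. Also $g$ is convex and $0\le g-f\le C/\lambda$. Since $\lambda$ is arbitrary, the first assertion follows.

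If $q<k$, choose disjoint sets $I_m\subset\mathbb N$ with $m$ elements and put

$$f(x)=\sup_{m\ge1}\ m^{1/q-1}\sum_{i\in I_m}|x_i|.$$

This is a seminorm bounded by $\|x\|_q$. Let $g\in C^{k-1,1}(\ell^2)$ and choose $\lambda>0$ with $L_k(g)\le\lambda^{k-1}$. Lemma 3.1 on $\mathbb R^{I_m}$ gives

$$\sup|f-g|\ge\frac{m^{p(1/q-1/k)}}{C\lambda},$$

which tends to infinity with $m$. □

**Example 3.2.** Consider $F(x)=\sum_{i=1}^ni^{-3/4}x_{[i]}$ with $n\ge2$. Comparing the weight vector with its reversal, we find that $\operatorname{diam}_p^p(K)\asymp\sum_{i\le n}i^{-3p/4}$. Therefore

$$\lambda E_{k,\lambda}(F)\asymp\begin{cases}1,&k=3,\\ \log n,&k=4,\\ n^{(k-4)/(4k-4)},&k\ge5.\end{cases}$$

So this function has dimension-free smoothings of order three and of no higher order. Its $\ell^1$-diameter is of order $n^{1/4}$, so the estimates based on $\operatorname{diam}_1(K)$ lose a power of $n$ already at $k=3$.

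## 4. $C^k$-approximations for squared-distance like functions

Quadratic polynomials do not affect $L_k$ when $k\ge3$. Both theorems therefore carry over to functions of the type considered in [13, 14],

$$H(x)=\inf_{y\in K}\{|x-y|^2+b(y)\},$$

where $K$ is non-empty and bounded, and $b:K\to\mathbb R$ is now bounded below.

**Theorem 4.1.** *Let $\lambda>0$ and $\varepsilon=2^pC_k\operatorname{diam}_p^p(K)/\lambda$. There is $H_\lambda\in C^k(\mathbb R^n)$ such that $|x|^2-H_\lambda$ is convex and*

$$0\le H-H_\lambda\le\varepsilon,\qquad L_k(H_\lambda)\le\lambda^{k-1}.$$

*We have $H_\lambda(x)=H(x)$ whenever one term of the infimum is smaller than all the others at $x$ by at least $\varepsilon$. If $K$ is an orbit as in Theorem 1.2(i), then*

$$E_{k,\lambda}(\operatorname{dist}^2(\cdot,K))\asymp\frac{\operatorname{diam}_p^p(K)}\lambda.$$

*Proof.* Write $H=|x|^2-F$, where

$$F(x)=\sup_{y\in K}\{\langle x,2y\rangle-|y|^2-b(y)\},$$

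and take $H_\lambda=|x|^2-F_\lambda$ with $F_\lambda$ from Theorem 1.1. If $K$ is the orbit of $c$, then $\operatorname{dist}^2(x,K)=|x|^2+|c|^2-F_{2K}(x)$. Hence $E_{k,\lambda}(\operatorname{dist}^2(\cdot,K))=E_{k,\lambda}(F_{2K})$, and Theorem 1.2 applies. □

**Example 4.2.** If $K\subset\{0,1\}^n$ has Hamming diameter $s$, then $\operatorname{diam}_p^p(K)=s$ for every $p$. At each order $k$, the function $\operatorname{dist}^2(\cdot,K)$ thus has a tight approximation with $L_k\le\lambda^{k-1}$ and error at most $Cs/\lambda$, whatever the dimension and the number of points. This is optimal up to a constant when $K$ consists of all vectors with exactly $r\le n/2$ ones, in which case $s=2r$.
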